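# Bias In, Bias Out by Committee? The Limits of Bias Reversal

Claude

*Autonomous unpublished manuscript*

## Abstract

Rambachan and Roth showed that an algorithm trained on cases selected by a prejudiced decision-maker grows more favorable to the disadvantaged group as the prejudice grows. We determine how far this *bias reversal* extends when cases are selected by the votes of several such decision-makers with independent information. The answer depends on whether the voting procedure has a *shortcut*: a position from which two minimal ways of securing approval need different numbers of votes. With any shortcut, an arbitrarily small prejudice can move the group's predicted risk from nearly zero to nearly one. Procedures without shortcuts correspond to matroids. For these, reversal is exact when reviewers are identical. When reviewers differ, the worst-case factor by which the predicted odds rise is $e^{\Theta(r)}$, where $r$ is the number of votes needed, however large the committee. For weighted voting there is no middle ground: each rule either always reverses bias or can inherit it completely.

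## 1 Introduction

Whether algorithms absorb the prejudices of the people who generate their training data is a central question in algorithmic fairness. Rambachan and Roth [1] identified a setting in which the opposite happens. A prejudiced officer searches African Americans on weaker evidence, and so finds contraband on fewer of those searched. An algorithm trained on these searches therefore assigns African Americans lower risk. The argument is meant to cover hiring, admissions and lending too. In these settings, however, a case often enters the data only after several people have approved it.

In this paper, we ask which approval procedures preserve bias reversal. We keep the three ingredients of [1]: selective labels, taste-based discrimination and unobservables. Every reviewer uses the threshold rule of that paper, with the same cost and the same prejudice, so each would produce bias reversal if acting alone. Reviewers see conditionally independent signals, and an arbitrary monotone rule combines their votes.

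We show that the boundary is combinatorial. If the procedure has a shortcut, the algorithm can inherit bias to the greatest possible extent. If it has none, reversal is exact for identical reviewers, and inheritance is bounded for arbitrary ones. The bound is exponential in the number of votes needed, and we construct procedures for which exponential growth occurs. Small institutional details thus matter. A majority vote of five always reverses bias, while a majority vote of four in which the chair breaks ties can inherit it completely.

For intuition, suppose that a search can be authorized by one senior officer or by two junior officers together. A search that takes the second route rests on two pieces of evidence, so it may be much more likely to succeed. Prejudice lowers everyone's standard, but it can also shift the mix of searches toward the second route. The shift can outweigh the lower standard. Our results say that every complete failure of bias reversal traces back to a copy of this three-person rule inside the procedure.

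Our work connects to several literatures. Jin [2] compares the profits from the reversing and inheriting algorithms of [1], again with one decision-maker. Lagziel and Lehrer [3] show that a stricter cutoff on a noisy assessment can lower the average quality of those accepted. Our reviewers apply cutoffs to correct posteriors, so the failures here come entirely from aggregation. Modeling an organization by its acceptance probability follows Sah and Stiglitz [4].

The closest mathematical precedent is Esary and Proschan [5]. They proved that the reliability of a $k$-out-of-$n$ system has decreasing elasticity, and observed that general systems need not preserve increasing failure rates. Lemma 1 extends their theorem to all matroids. It rests on a variance inequality that is stronger than those given by log-concavity of matroid polynomials [6, 7, 8], and that to our knowledge is new. Theorem 2 is in the spirit of Wagner's result that negative correlation under all weightings forces a matroid-like exchange property [9]. The lower bound in Theorem 3 uses the positively correlated matroid of Seymour and Welsh [10]; see also [11].

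Our analysis leaves some things aside. As in [1], outcomes are binary and we study the population prediction function. We also assume that reviewers judge each case on their own evidence. Section 4 shows that this assumption and the common cost both matter.

Section 2 sets out the model, and Section 3 gives the main results. Section 4 considers extensions, and Section 5 applies the results to weighted voting. The longer proofs are in the Appendix.

## 2 A Model of Biased Committees

### 2.1 The population

An individual has recorded features $X$, race $R\in\{0,1\}$ with $R=1$ for African Americans, and an indicator $Y\in\{0,1\}$ for carrying contraband. The committee has seats $[n]=\{1,\dots,n\}$. The reviewer in seat $i$ sees $(X,R)$ and an unrecorded signal $U_i$. The signals are independent given $(X,R,Y)$. Reviewers are *identical* if their signals also have the same conditional distribution.

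### 2.2 Committee decisions

Given a cost $c\in(0,1)$ and a prejudice $\tau\ge0$, reviewer $i$ votes yes when

$$\mathbb E[Y\mid X,R,U_i]\ge c-\tau R .$$

A *procedure* is a family $W$ of *winning* subsets of $[n]$ that is closed under supersets, contains $[n]$ and excludes $\emptyset$. Other sets *lose*. The individual is searched, $S^*=1$, when the set of yes votes wins. We write $C+i$ for $C\cup\{i\}$ and $C-i$ for $C\setminus\{i\}$.

A *completion* of $C\subseteq[n]$ is a set $A$, disjoint from $C$, such that $C\cup A$ wins. The procedure has a **shortcut** if some $C$ has two inclusion-minimal completions of different sizes.

Having no shortcut is one of the standard axioms for the complements of winning sets to be the independent sets of a matroid [12]. Equivalently, the winning sets are the spanning sets of the dual matroid. We write $\rho$ for the rank function of this dual. Then $r=\rho([n])$ is the size of every minimal winning set.

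A *staffing* of $W$ assigns one or more reviewers to each seat, and the seat votes yes when at least one of them does. This defines a procedure on the set of reviewers. Staffing creates no shortcuts, since a minimal completion takes one reviewer from each seat of a minimal completion in $W$.

### 2.3 The prediction problem

The algorithm is trained on the searched sample, and predicts

$$\hat Y_\tau=\mathbb E[Y\mid X=x,R=1,S^*=1].$$

Predictions for $R=0$ do not depend on $\tau$. We therefore condition throughout on $X=x$ and $R=1$, and consider only values of $\tau$ at which a search has positive probability. Let $p=\mathbb P(Y=1)$, and ignore the trivial cases $p\in\{0,1\}$.

Let $u_i$ and $v_i$ be the probabilities that reviewer $i$ votes yes given $Y=0$ and $Y=1$. Let $B(z)$ be the probability of a winning set when seats vote yes independently with probabilities $z_i$. By Bayes' rule,

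$$\frac{\hat Y_\tau}{1-\hat Y_\tau}=\frac p{1-p}\cdot\frac{B(v)}{B(u)}. \tag{1}$$

Let $u',v'$ be the vote probabilities at some $\tau'>\tau$. There is then an $L\ge1$ such that, coordinatewise,

$$u\le u',\qquad v\le v',\qquad v\ge Lu,\qquad v'-v\le L(u'-u). \tag{2}$$

Indeed, at $\tau$ a reviewer votes yes when the likelihood ratio of her signal reaches a common cutoff $\ell$. This gives $v\ge\ell u$ and $v\ge u$. The signals added at $\tau'$ have likelihood ratio below $\ell$, so we may take $L=\max\{1,\ell\}$.

The *inheritance factor* $\Gamma(W)\in[1,\infty]$ is the least $\Gamma\ge 1$ such that the odds in (1) at $\tau'$ are at most $\Gamma$ times those at $\tau$, for all populations, costs and $\tau<\tau'$. Bias reversal holds universally exactly when $\Gamma(W)=1$. Theorem 1 of [1] is the case $n=1$.

## 3 Baseline results

### 3.1 Bias reversal without shortcuts

For identical reviewers, the relevant quantity is the elasticity of the search probability with respect to the vote probability. Reviewers vote yes more often for carriers than for non-carriers. If the elasticity is decreasing, a lower standard therefore expands searches of non-carriers proportionally more.

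**Lemma 1.** *Suppose $W$ has no shortcut, and let $\beta(t)=B(t,\dots,t)$. Then $\eta(t)=t\beta'(t)/\beta(t)$ is weakly decreasing on $(0,1)$.*

*Proof.* See Appendix A.1. $\Box$

**Theorem 1.** *If $W$ has no shortcut and reviewers are identical, then $\hat Y_\tau$ is weakly decreasing in $\tau$. The same holds for every staffing of $W$.*

*Proof.* Treat $u,v,u',v'$ as scalars. If $u=0$, then $\hat Y_\tau=1$ and there is nothing to prove. Otherwise (2) gives $v\ge u$ and $1\le v'/v\le u'/u$. Since $\eta$ is nonnegative and weakly decreasing,

$$\log\frac{\beta(v')}{\beta(v)}=\int_0^{\log(v'/v)}\eta(ve^s)\,ds\le\int_0^{\log(u'/u)}\eta(ue^s)\,ds=\log\frac{\beta(u')}{\beta(u)} .$$

Now apply (1). The last claim holds because staffing creates no shortcuts. $\Box$

### 3.2 Bias inheritance with shortcuts

We first show that every shortcut contains the three-person rule from the Introduction.

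**Lemma 2.** *If $W$ has a shortcut, there are a set $C$ and distinct seats $i,j,k\notin C$ such that $C+i$ and $C+j+k$ win, while $C+j$ and $C+k$ lose.*

*Proof.* Choose $C$ and minimal completions $A,A'$ with $|A|<|A'|$ so that $|A|+|A'|$ is as small as possible. The completions are disjoint, since a common seat could be moved into $C$. Also $A\neq\emptyset$, since otherwise $A'$ would not be minimal.

Suppose $|A|\ge2$, and take $i\in A$. Then $A-i$ is a minimal completion of $C+i$, and $A'$ contains another, $A''$. By the choice of $(C,A,A')$, we have $|A''|=|A|-1$. But then $C\cup A''$ has the minimal completions $\{i\}$ and $A'\setminus A''$. Their sizes differ and have a smaller sum, a contradiction.

So $A=\{i\}$. Moving all but two seats $j,k$ of $A'$ into $C$ gives the result. $\Box$

**Theorem 2.** *Suppose $W$ has a shortcut, and let $\varepsilon\in(0,1/2)$. There are a population, a cost and a prejudice $\tau\in(0,\varepsilon)$ such that*

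$$\hat Y_0<\varepsilon\qquad\text{and}\qquad \hat Y_\tau>1-\varepsilon .$$

*This can be achieved (i) with one reviewer in each seat, and also (ii) with a staffing of $W$ by identical reviewers.*

We call this conclusion *complete inheritance*. Below, a *binary signal $(a,b)$* is positive with probability $a$ when $Y=0$ and with probability $b$ when $Y=1$.

*Proof.* Take $C,i,j,k$ from Lemma 2, and call all other seats outside seats.

(i) Let $p=\varepsilon/2$, and fix $\gamma\in(0,1)$ with $p/(p+\gamma)>1-\varepsilon$. For small $\kappa>0$, assign the binary signals

$$\text{seats in }C:\ (1-2\kappa,\,1),\qquad i:\ ((1-2\kappa)\gamma,\,\gamma),\qquad j:\ (0,1),\qquad k:\ (1-\kappa,\,1).$$

Outside seats are uninformed. Choose $c$ and $c-\tau$ to correspond to the likelihood-ratio cutoffs $1/(1-2\kappa)$ and $1/(1-\kappa)$. Then $\tau\to0$ as $\kappa\to0$. Both cutoffs exceed one, so outside seats and reviewers with negative signals vote no.

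Without prejudice, $k$ also votes no, so a search requires the vote of $i$. The search probability is $\gamma$ when $Y=1$ and at least $\gamma(1-2\kappa)^{|C|+1}$ when $Y=0$. Hence $\hat Y_0<\varepsilon$ for small $\kappa$.

At $\tau$, all of $C+j+k$ vote yes when $Y=1$. When $Y=0$, seat $j$ votes no, so a search still requires $i$. Hence $\hat Y_\tau\ge p/(p+\gamma)>1-\varepsilon$.

(ii) Fix $\Lambda>1$, and let the prior odds be $\Lambda^{-3/2}$. For a large integer $M$, let each signal be high, medium or low. The first two values have probabilities $M^{-6}$ and $M^{-4}$ when $Y=0$, and $(\Lambda+1)M^{-6}$ and $\Lambda M^{-4}$ when $Y=1$. Let $c$ and $c-\tau$ be the posteriors after a high and a medium signal.

Assign $M$ reviewers to $i$, $M^3$ to each of $j$ and $k$, $M^7$ to each seat in $C$, and one to each outside seat. Let $M\to\infty$. All seats in $C$ vote yes, except with probability $O(e^{-M})$.

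Without prejudice, the probability that an outside seat votes yes, or that both $j$ and $k$ do, is $O(M^{-6})$. Seat $i$ therefore dominates. The search probabilities given $Y=0$ and $Y=1$ are asymptotic to $M^{-5}$ and $(\Lambda+1)M^{-5}$.

At $\tau$, the probability that $i$ or an outside seat votes yes is $O(M^{-3})$. The pair $j,k$ now dominates. The search probabilities are asymptotic to $M^{-2}$ and $\Lambda^2M^{-2}$.

By (1), the predicted odds converge to $(\Lambda+1)\Lambda^{-3/2}$ without prejudice and to $\Lambda^{1/2}$ at $\tau$. Also $\tau<c<(\Lambda+1)\Lambda^{-3/2}$. Take $\Lambda$ large, and then $M$ large. $\Box$

Staffing cannot be dropped from (ii). The procedure "seats 1 and 2, or seats 3 and 4" has a shortcut, but $\beta(t)=2t^2-t^4$ has decreasing elasticity.

### 3.3 How much bias can be inherited without a shortcut?

When reviewers differ in what they observe, the absence of shortcuts no longer guarantees reversal. It does limit inheritance, by an amount that does not depend on the number of reviewers.

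**Theorem 3.** *Let $\Gamma_r$ be the supremum of $\Gamma(W)$ over all procedures, on any number of seats, that have no shortcut and need $r$ votes. Then*

$$(9/8)^{\lfloor r/4\rfloor}\ \le\ \Gamma_r\ \le\ e^{2r}.$$

*Proof.* The upper bound is proved in Appendix A.2.

For the lower bound, let $a_0,a_1,a_2,a_3$ be a basis of $\mathbb F_2^4$. Label eight seats by $a_0$, by $a_*=a_1+a_2+a_3$, and by the vectors in the three pairs $\{a_m,a_m+a_0\}$, $m=1,2,3$. A set wins if it spans $\mathbb F_2^4$. There are four kinds of bases.

- Those with neither $a_*$ nor $a_0$ take a full pair and one vector from each other pair. There are $12$.
- Those with $a_0$ but not $a_*$ take one vector from each pair. There are $8$.
- Those with $a_*$ but not $a_0$ take a full pair and one more vector ($12$ ways), or one vector from each pair with an odd number of the form $a_m+a_0$ ($4$ ways). There are $16$.
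- Those with both take two vectors from different pairs. There are $12$.

Suppose that $a_*$ votes yes with probability $\kappa y$, that $a_0$ does so with probability $\kappa z$, and that each other seat does so with probability $\kappa$. The search probability is $\kappa^4g(y,z)+O(\kappa^5)$, where

$$g(y,z)=12+16y+8z+12yz .$$

Give $a_*$ the binary signal $(0,K\kappa)$, give $a_0$ the signal $(K\kappa,K\kappa(1+\kappa))$, and give the other six seats the signal $(\kappa,\kappa(1+2\kappa))$. Lowering the likelihood-ratio cutoff from $1+2\kappa$ to $1+\kappa$ changes only the behavior of $a_0$. As $\kappa\to0$, it multiplies the predicted odds by

$$\frac{g(K,K)\,g(0,0)}{g(0,K)\,g(K,0)} .$$

This tends to $144/128=9/8$ as $K\to\infty$.

Finally, require approval from $\lfloor r/4\rfloor$ disjoint copies of this committee, and from $r-4\lfloor r/4\rfloor$ further seats with signal $(\kappa,\kappa(1+2\kappa))$. This is a direct sum of matroids, so it has no shortcut, and the factors multiply. $\Box$

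**Corollary 1.** *The following are equivalent:*

1. *$W$ has no shortcut.*
2. *Every staffing of $W$ by identical reviewers reverses bias in every population.*
3. *$\Gamma(W)<\infty$.*
4. *With one reviewer per seat, $W$ does not admit complete inheritance.*

*When they fail, fix any $c_{\min}\in(0,1)$ and consider the automated rule that searches when $\hat Y_\tau\ge c_{\min}$. An arbitrarily small prejudice in the training data can raise the fraction of African Americans it searches from zero to one.*

*Proof.* Combine Theorems 1–3. For the last claim, take $X$ constant in Theorem 2. $\Box$

### 3.4 Exact reversal for nested quotas

Many familiar procedures do better than Theorem 3 guarantees. Let $\mathcal A$ be a family of subsets of $[n]$, any two of which are disjoint or nested. A *nested quota rule* requires at least $q_A$ yes votes from each $A\in\mathcal A$. Examples include majority rule, a series of separate panels that must all approve, and a quota combined with vetoes.

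**Theorem 4.** *Every nested quota rule has $\Gamma(W)=1$.*

*Proof.* See Appendix A.3. $\Box$

**Table 1: Summary of procedures**

| Procedure | Identical reviewers, any staffing | Arbitrary reviewers, one per seat |
|---|---|---|
| Nested quotas | Bias reversal | Bias reversal |
| No shortcut | Bias reversal | Odds rise by a factor of at most $e^{2r}$ |
| Shortcut | Complete inheritance possible | Complete inheritance possible |

## 4 Extensions

### 4.1 When prejudice shrinks the training sample

In hiring, prejudice raises the threshold and a high prediction is favorable. All of our arguments compare two common thresholds, so they apply with the roles of the thresholds exchanged. Under the conditions of Theorem 1 or Theorem 4, more prejudice weakly raises the group's predicted probability of success. With a shortcut, an arbitrarily small prejudice can lower it from nearly one to nearly zero.

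### 4.2 Noisy reviewers

Proposition 1 of [1] states that a single reviewer still produces bias reversal if she adds noise to her posterior. It requires that, given $(X,R)$, the noise be independent of the outcome and signal and have a strictly increasing hazard. This carries over to committees.

**Proposition 1.** *Theorem 1 holds when reviewers add independent and identically distributed errors of this kind, independent of $(Y,U_1,\dots,U_n)$ given $(X,R)$.*

*Proof.* Votes remain independent and identically distributed given $Y$. The probability of a yes vote weakly increases in $\tau$ and in the signal's likelihood ratio, so $u\le u'$, $v\le v'$ and $u\le v$. The single-reviewer result gives $v'/u'\le v/u$. The proof of Theorem 1 uses nothing else. $\Box$

### 4.3 Different costs and coordinated votes

If reviewers apply different standards, only unanimity survives.

**Proposition 2.** *Allow each seat its own cost $c_i\in(0,1)$. If $W$ has a single minimal winning set, it always reverses bias. Otherwise it admits complete inheritance.*

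*Proof.* With a single minimal winning set $A$, we have $B(v)/B(u)=\prod_{i\in A}v_i/u_i$. Each factor is weakly decreasing in $\tau$, by (2) applied to that seat alone.

Otherwise, take distinct minimal winning sets $A,A'$ and a seat $i\in A\setminus A'$. Add seats of $A'$ to $A-i$ one at a time, stopping just before the set wins. This gives a losing set $C$ and a seat $j\ne i$ such that $C+i$ and $C+j$ win.

Leave all seats but $i,j$ uninformed, with costs that make those in $C$ vote yes and the rest vote no. Give $i$ the binary signal $(\gamma,2\gamma)$ and a cost equal to its posterior after a positive signal. Give $j$ the signal $(\gamma,1)$ and a cost that exceeds its posterior after a positive signal by $\tau$. For small $\tau$, we get $\hat Y_0\le2p$ and $\hat Y_\tau\ge p/(p+2\gamma)$. Choose $p$, then $\gamma$, then $\tau$ small. $\Box$

In the other direction, suppose reviewers jointly choose the voting strategies that maximize $\mathbb E[(Y-c+\tau)S^*]$. Then every procedure reverses bias. To see this, let $s=\mathbb E[S^*]$, $h=\mathbb E[YS^*]$ and $t=c-\tau$, and use primes for $\tau'>\tau$. Optimality gives $s'\ge s$, $h'-h\le t(s'-s)$ and $h\ge ts$, so $h'/s'\le h/s$. Theorem 2 thus concerns organizations in which each reviewer applies the standard separately.

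## 5 Application: Weighted Voting

A *weighted voting rule* has weights $w_1\ge\dots\ge w_n\ge0$, and a set wins when its total weight reaches a given level. For these rules, the intermediate behavior in Theorem 3 cannot occur.

**Corollary 2.** *Every weighted voting rule either always reverses bias or admits complete inheritance. The first case holds exactly when there are integers $q_1,\dots,q_n$ such that*

$$W=\{T:\ |T\cap[m]|\ge q_m\text{ for all }m\}.$$

*Proof.* Rules of this form reverse bias by Theorem 4, and rules with a shortcut admit complete inheritance by Theorem 2. It remains to show that a weighted rule without a shortcut has this form.

Build a basis $A$ greedily, scanning the seats from $n$ down to $1$. Set $q_m=|A\cap[m]|=r-\rho([n]\setminus[m])$. Every winning set spans, so it meets these quotas. Conversely, suppose $T$ meets them. For each $k\le r$, the $k$th heaviest seat of $T$ weighs at least as much as the $k$th heaviest seat of $A$. Since $A$ wins, so does $T$. $\Box$

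For instance, a committee of four whose chair breaks ties has weights $(2,1,1,1)$ and level $3$. Its minimal winning sets have sizes two and three, so it has a shortcut.

Large effects do not require the extreme signals used in Theorem 2. Let $p=0.1$ and $c=0.2$, and give three officers the binary signals $(0.02,0.06)$, $(0.1,0.9)$ and $(0.3,0.6)$. Their posteriors after a positive signal are $1/4$, $1/2$ and $2/11$. A prejudice of $\tau=0.02$ leads the third officer to start acting on her signal. Table 2 reports the predictions computed from (1).

**Table 2: Predicted risk under three rules**

| Rule | $\hat Y_0$ | $\hat Y_{0.02}$ | Comparative static |
|---|---|---|---|
| Any one officer | 0.46 | 0.22 | Bias reversal |
| Any two officers | 0.75 | 0.63 | Bias reversal |
| The first officer, or both others | 0.25 | 0.56 | Bias inheritance |

## 6 Conclusion

When several reviewers select the training data, knowing that each of them would produce bias reversal says little about the algorithm. One must also know how their votes were combined. Without shortcuts, reversal holds exactly for identical reviewers and up to a bounded factor in general. A single shortcut removes every such guarantee.

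We have not determined the exact exponential rate in Theorem 3, nor which procedures beyond nested quotas have $\Gamma(W)=1$.

## References

[1] A. Rambachan and J. Roth. Bias in, bias out? Evaluating the folk wisdom. arXiv:1909.08518, 2019.

[2] D. J. Jin. Average profits of prejudiced algorithms. arXiv:2212.00578, 2022.

[3] D. Lagziel and E. Lehrer. A bias of screening. *American Economic Review: Insights*, 1(3), 2019.

[4] R. K. Sah and J. E. Stiglitz. Committees, hierarchies and polyarchies. *The Economic Journal*, 98, 1988.

[5] J. D. Esary and F. Proschan. Relationship between system failure rate and component failure rates. *Technometrics*, 5(2), 1963.

[6] N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials III: Mason's ultra-log-concavity conjecture for independent sets of matroids. arXiv:1811.01600, 2018.

[7] P. Brändén and J. Huh. Lorentzian polynomials. *Annals of Mathematics*, 192(3), 2020.

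[8] X. Chen, Z. Chen, Z. Chen, Y. Yin, and X. Zhang. Rapid mixing on random regular graphs beyond uniqueness. arXiv:2504.03406, 2025.

[9] D. G. Wagner. Negatively correlated random variables and Mason's conjecture. arXiv:math/0602648, 2006.

[10] P. D. Seymour and D. J. A. Welsh. Combinatorial applications of an inequality from statistical mechanics. *Mathematical Proceedings of the Cambridge Philosophical Society*, 77, 1975.

[11] J. Huh, B. Schröter, and B. Wang. Correlation bounds for fields and matroids. arXiv:1806.02675, 2018.

[12] J. Oxley. *Matroid Theory*. Second edition, Oxford University Press, 2011.

[13] A.-S. Boudou, P. Caputo, P. Dai Pra, and G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *Journal of Functional Analysis*, 232, 2006.

[14] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5(2), 1980.

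[15] N. Anari, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. *FOCS*, 2018.

[16] B. Efron. Increasing properties of Pólya frequency functions. *Annals of Mathematical Statistics*, 36(1), 1965.

## A Proofs of Additional Results

### A.1 Proof of Lemma 1

We use the following inequality.

**Lemma 3.** *Let $\lambda>0$, and draw an independent set $I$ of a matroid on $[n]$ with probability proportional to $\lambda^{|I|}$. Then*

$$\operatorname{Var}|I|\le\frac{\mathbb E|I|}{1+\lambda}.$$

Ultra-log-concavity [6, 7] gives the bound $\mathbb E|I|\,(1-\mathbb E|I|/n)$. That bound is weaker, because $\mathbb E|I|\le n\lambda/(1+\lambda)$, and Lemma 1 needs the full factor $1/(1+\lambda)$. Our proof uses a discrete Bochner identity of the kind developed in [13].

*Proof.* Let $N(I)$ be the set of $i\notin I$ for which $I+i$ is independent. For $i,j\in N(I)$, write $i\sim j$ if $i=j$ or $I+i+j$ is dependent. This is parallelism in the contraction by $I$, so it is an equivalence relation. Note that $N(I+i)=\{j\in N(I):j\not\sim i\}$.

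For any function $h$, reindexing gives

$$\mathbb E\sum_{i\in I}h(I-i,i)=\lambda\,\mathbb E\sum_{i\in N(I)}h(I,i). \tag{3}$$

Define $\nabla_if(I)=f(I+i)-f(I)$ and

$$\mathcal Lf(I)=\sum_{j\in I}\nabla_jf(I-j)-\lambda\sum_{j\in N(I)}\nabla_jf(I).$$

By (3), $\mathbb E[\varphi\,\mathcal Lf]=\lambda\,\mathbb E\sum_{i\in N(I)}\nabla_i\varphi\,\nabla_if$. So $\mathcal L$ is self-adjoint and its kernel consists of the constants. Hence there is an $f$ with $\mathcal Lf=|I|-\mathbb E|I|$. Put $g_i=\nabla_if$ and $V=\operatorname{Var}|I|$. Taking $\varphi=|I|$ gives

$$V=\lambda\,\mathbb E\sum_{i\in N(I)}g_i(I). \tag{4}$$

For $i\not\sim j$ in $N(I)$, let $H_{ij}(I)=g_i(I+j)-g_i(I)$, which is symmetric in $i$ and $j$. Expanding the identity $\nabla_i\mathcal Lf=1$ gives

$$1=g_i(I)+\lambda\sum_{j\sim i}g_j(I)+\sum_{j\in I}H_{ij}(I-j)-\lambda\sum_{j\in N(I+i)}H_{ij}(I).$$

Multiply by $\lambda g_i(I)$, sum over $i\in N(I)$, and take expectations. The left side becomes $V$. After we apply (3) to the third term, the last two terms together contribute

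$$\lambda^2\,\mathbb E\sum_{i\not\sim j}\big[g_i(I+j)-g_i(I)\big]H_{ij}(I)=\lambda^2\,\mathbb E\sum_{i\not\sim j}H_{ij}(I)^2\ge0 .$$

Let $K$ range over the equivalence classes in $N(I)$, and let $G_K=\sum_{i\in K}g_i(I)$. We obtain

$$V\ge\mathbb E\sum_K\Big[\lambda\sum_{i\in K}g_i(I)^2+\lambda^2G_K^2\Big]\ge\lambda(1+\lambda)\,\mathbb E\sum_K\frac{G_K^2}{|K|}.$$

By (3), $\lambda\,\mathbb E|N(I)|=\mathbb E|I|$. So (4) and the Cauchy–Schwarz inequality give

$$V^2\le\Big(\lambda\,\mathbb E\sum_K\frac{G_K^2}{|K|}\Big)\Big(\lambda\,\mathbb E\sum_K|K|\Big)\le\frac V{1+\lambda}\,\mathbb E|I|. \qquad\Box$$

To prove Lemma 1, apply Lemma 3 to the matroid whose independent sets are the complements of winning sets. Let $\lambda=(1-t)/t$ and $Z(\lambda)=\sum_I\lambda^{|I|}$, so that $\beta(t)=t^nZ(\lambda)$. Write $\mu=\mathbb E|I|=\lambda Z'/Z$, and note that $d\mu/d\lambda=V/\lambda$. Then

$$\eta=n-\frac{(1+\lambda)\mu}\lambda,\qquad \frac{d\eta}{d\lambda}=\frac{\mu-(1+\lambda)V}{\lambda^2}\ge0 .$$

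Since $\lambda$ decreases in $t$, the lemma follows. $\Box$

### A.2 Proof of the upper bound in Theorem 3

By (1), to prove $\Gamma(W)\le\Gamma$ it suffices to show that (2) implies

$$B(v')B(u)\le\Gamma\,B(v)B(u'). \tag{5}$$

For fixed $L$, the conditions (2) are linear. They hold when all coordinates of $u,u'$ equal $1/(2L)$ and all coordinates of $v,v'$ equal $1/2$. By mixing with this point and using continuity, we may assume here and in Appendix A.3 that all coordinates lie in $(0,1)$.

We compare $B$ with a function that reverses bias exactly. For $z\ge0$, write $z(F)=\sum_{i\in F}z_i$ and define

$$D(z)=\max_{F\subseteq[n]}\big[r-\rho(F)-z([n]\setminus F)\big].$$

This function is nonnegative and weakly decreasing. For $z$ with positive coordinates, $D(sz)=0$ for large $s$, and we set

$$\Phi(z)=\exp\Big(-\int_1^\infty D(sz)\,\frac{ds}s\Big).$$

The next estimate uses the principal partition of a weighted matroid [14]. It is similar in spirit to the $2^{O(r)}$ approximation to the number of bases in [15].

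**Lemma 4.** *For $z\in(0,1)^n$, we have $e^{-r}\Phi(z)\le B(z)\le\Phi(z)$.*

*Proof.* Let $F_0$ be the set of loops. Given a flat $F_{m-1}\ne[n]$, choose $F_m\supsetneq F_{m-1}$ to maximize

$$d_m=\frac{z(E_m)}{r_m},\qquad\text{where } E_m=F_m\setminus F_{m-1},\quad r_m=\rho(F_m)-\rho(F_{m-1}).$$

Since $z$ is positive, $F_m$ is a flat. Maximality also gives $d_1\ge d_2\ge\cdots$.

For any $F$, let $k_m(F)=\rho(F_m)-\rho((F\cap F_m)\cup F_{m-1})$, which lies in $[0,r_m]$. Maximality gives $z(F\cap E_m)\le d_m(r_m-k_m(F))$, and so

$$z(E_m\setminus F)\ge d_m\,k_m(F). \tag{6}$$

Submodularity gives $r_m-k_m(F)\le\rho(F\cap F_m)-\rho(F\cap F_{m-1})$. Summing, $r-\rho(F)\le\sum_mk_m(F)$. Therefore

$$r-\rho(F)-s\,z([n]\setminus F)\le\sum_mk_m(F)(1-sd_m)\le\sum_mr_m(1-sd_m)_+ ,$$

with equality for one of $F_0,F_1,\dots$. So $D(sz)=\sum_mr_m(1-sd_m)_+$, and integrating gives

$$\Phi(z)=\prod_{m:\,d_m<1}\big(d_me^{1-d_m}\big)^{r_m}.$$

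*Upper bound.* Let $\theta_m=\max\{0,-\log d_m\}$, which is weakly increasing in $m$. A winning set $T$ has $|T\setminus F_{m-1}|\ge r_m+r_{m+1}+\cdots$ for every $m$. Summation by parts gives $\sum_m\theta_m|T\cap E_m|\ge\sum_m\theta_mr_m$. By Markov's inequality,

$$B(z)\le e^{-\sum_m\theta_mr_m}\prod_m\prod_{i\in E_m}\big(1+z_i(e^{\theta_m}-1)\big)\le\exp\sum_mr_m\big(d_m(e^{\theta_m}-1)-\theta_m\big)=\Phi(z).$$

*Lower bound.* Give each seat $i$ an independent exponential clock of rate $z_i$. It rings by time one with probability at most $z_i$. So $B(z)$ is at least the probability that the seats rung by time one span.

Let $T_m$ be the seats of $E_m$ rung so far, and let $F$ be the closure of $T_m\cup F_{m-1}$. The deficit $k_m(F)$ starts at $r_m$ and drops by one whenever a seat in $E_m\setminus F$ rings. By (6), this happens at rate at least $d_mk_m(F)$. The time to reach zero is therefore stochastically at most the maximum of $r_m$ independent exponentials of rate $d_m$.

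Different layers $E_m$ are independent, and the rung seats span if every deficit is zero. Hence $B(z)\ge\prod_m(1-e^{-d_m})^{r_m}$. Finally, $1-e^{-d}\ge de^{-d}$ for $d<1$, and $1-e^{-d}\ge e^{-1}$ for $d\ge1$. $\Box$

We next claim that $D$ has diminishing returns:

$$D(y)-D(y+\delta)\le D(z)-D(z+\delta)\qquad\text{whenever }0\le z\le y,\ \delta\ge0. \tag{7}$$

Let $F$ attain $D(z+\delta)$ and let $G$ attain $D(y)$. Bound $D(z)$ from below using $F\cap G$, and $D(y+\delta)$ using $F\cup G$. Then (7) follows from submodularity of $\rho$ and the inequality

$$z(F^c\cup G^c)+(y+\delta)(F^c\cap G^c)\le(z+\delta)(F^c)+y(G^c),$$

which holds seat by seat.

Apply (7) with $z=sLu$, $y=sv$ and $\delta=s(v'-v)$. By (2), $z+\delta\le sLu'$. Hence

$$\log\frac{\Phi(v')}{\Phi(v)}\le\int_1^\infty\big[D(sLu)-D(sLu')\big]\frac{ds}s=\int_L^\infty\big[D(su)-D(su')\big]\frac{ds}s\le\log\frac{\Phi(u')}{\Phi(u)}.$$

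Lemma 4 now gives

$$B(v')B(u)\le\Phi(v')\Phi(u)\le\Phi(v)\Phi(u')\le e^{2r}B(v)B(u'). \qquad\Box$$

### A.3 Proof of Theorem 4

The proof uses a monotonicity property of log-concave sums that goes back to Efron [16]. Log-concave sequences are taken to have no internal zeros.

**Lemma 5.** *Let $W$ be a nested quota rule, and let $i$ be a seat such that $[n]-i$ wins. Let $T\subseteq[n]-i$ contain each seat independently, with probabilities in $(0,1)$. Then the law of $T$ given that $T$ wins stochastically dominates, under inclusion, its law given that $T+i$ wins.*

*Proof.* Let $\pi$ and $G$ be log-concave sequences on $\mathbb Z$, with $\pi$ finitely supported. Let $J_t$ take the value $k$ with probability proportional to $\pi(k)G(t+k)$. When $J_t$ and $J_{t+1}$ are both defined, log-concavity of $G$ gives $J_{t+1}\le J_t$ in the likelihood-ratio order. Log-concavity of $\pi$ gives $J_t\le J_{t+1}+1$ in the same order. Under the quantile coupling, therefore,

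$$J_t-J_{t+1}\in\{0,1\}. \tag{8}$$

Call a random set *regular* if its size is log-concave and its law given its size increases stochastically with the size. A single vote is regular, and conditioning on a minimum size preserves regularity. The disjoint union of two independent regular sets is also regular. Its size is log-concave by convolution. By (8), with $G$ the reflected size distribution of the second set, raising the total size by one can be coupled so that neither part's size falls.

Add $[n]$ to $\mathcal A$, with quota zero, if it is absent. Let $A_1\subset\dots\subset A_h=[n]$ be the members of $\mathcal A$ that contain $i$, and let $A_0=\{i\}$. Every other member of $\mathcal A$ lies within some $A_m\setminus A_{m-1}$. Conditional on the quotas of those other members, the sets $T_m=T\cap(A_m\setminus A_{m-1})$ are independent and regular. Let $\pi_m$ be the resulting distribution of $|T_m|$. The remaining quotas read

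$$\zeta+|T_1|+\dots+|T_m|\ge q_{A_m},\qquad m=1,\dots,h,$$

where $\zeta\in\{0,1\}$ is the vote of seat $i$. Define

$$G_h(t)=1(t\ge q_{A_h}),\qquad G_m(t)=1(t\ge q_{A_m})\sum_k\pi_{m+1}(k)\,G_{m+1}(t+k).$$

Each $G_m$ is log-concave. Conditional on all quotas, the sizes can be drawn in order: if the running total is $t$, then $|T_m|=k$ with probability proportional to $\pi_m(k)G_m(t+k)$.

Run this process from $\zeta=0$ and $\zeta=1$ together. Use (8) while the totals differ by one, and identical draws once they agree. Then every $|T_m|$ is at least as large in the run with $\zeta=0$. By regularity, the sets themselves can be coupled by inclusion. $\Box$

Returning to Theorem 4, fix a seat $i$ and write $B(z)=a(z)+z_ib(z)$. Here $a$ is the probability that the other yes votes $T$ win, and $b=\partial_iB$ is the probability that $T$ loses while $T+i$ wins. We claim that, for $y,z\in(0,1)^n$ and $L\ge1$ with $y\ge Lz$,

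$$\frac{\partial_iB(y)}{B(y)}\le\frac1L\cdot\frac{\partial_iB(z)}{B(z)}. \tag{9}$$

This is immediate if $a$ or $b$ vanishes identically. Otherwise both are positive on $(0,1)^n$ and $B/\partial_iB=z_i+a/b$. So it suffices to show that $(a/b)(y)\ge L\,(a/b)(z)$.

The law of $T$ given that $T+i$ wins is a mixture of its laws on the events defining $a$ and $b$. By Lemma 5, the law on the first event dominates the law on the second. The two can therefore be coupled by inclusion. The inclusion is strict, because the larger set wins and the smaller loses.

Move from $z$ to $y$ linearly in log-odds over unit time. Seat $j$ moves at speed $\alpha_j\ge\log L\ge0$. Along this path,

$$\frac d{ds}\log\frac ab=\mathbb E\Big[\sum_{j\in T}\alpha_j\,\Big|\,T\text{ wins}\Big]-\mathbb E\Big[\sum_{j\in T}\alpha_j\,\Big|\,T\text{ loses},\ T+i\text{ wins}\Big]\ge\log L,$$

by the strict inclusion. This proves (9).

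Finally, suppose (2) holds. Let $\delta=v'-v$, $v^t=v+t\delta$ and $u^t=u+t\delta/L$ for $t\in[0,1]$. Then $v^t\ge Lu^t$, so (9) gives

$$\frac d{dt}\log\frac{B(v^t)}{B(u^t)}=\sum_i\delta_i\Big[\frac{\partial_iB(v^t)}{B(v^t)}-\frac1L\cdot\frac{\partial_iB(u^t)}{B(u^t)}\Big]\le0 .$$

Since $v^1=v'$ and $u^1\le u'$, we obtain (5) with $\Gamma=1$. $\Box$
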